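\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{{\bf Limit Laws for the Argmaximum or\\ a Winner Problem without Tail Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
{\bf Abstract.}
We study the limit laws of $A_n/n$, where $A_n=\arg\max_{i\le n}X_i$ is the number of the ``winner'' in a fixed sequence of independent continuous random variables. No condition is imposed on the tails. We characterize all limit laws, implicitly, through flows of monotone contractions of the half-line. For regular sequences, those in which the winner of the best-of-$m$ game has a limit law for every $m$, we find the limits explicitly. They are generated by one monotone function, and we give a necessary and sufficient condition for a sequence to be regular with a given function. Convergence of $A_n/n$ alone implies regularity if the limit has more mass at $1$ than in $(0,1)$. In general it does not. Using complex zeros of the incomplete gamma function, we construct absolutely continuous limit laws, arbitrarily close to the uniform law, that are not even mixtures of the limit laws of regular sequences.
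\end{quote}

\bigskip\noindent Keywords: limit theorem, argmaximum, non-identically distributed random variables, domain of attraction, incomplete gamma function.

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables (r.v.'s) with continuous distribution functions (d.f.'s) $F_1,F_2,\dots$. The word \emph{sequence} will refer to such a sequence. Set
\[
M_n=\max_{i\le n}X_i,\qquad A_n=\arg\max_{i\le n}X_i,\qquad p_{in}=P(A_n=i).
\]
Following Davydov and Rotar \cite{dr1}, we view $X_i$ as the gain of player $i$ and call $A_n$ the winner. A d.f.\ $G$ on $[0,1]$ is a \emph{limit law} if $A_n/n\Rightarrow G$ for some sequence.

For $M_n$, the possible limits are classical. They were found by Fisher and Tippett \cite{fisher} and Gnedenko \cite{gnedenko} for identically distributed r.v.'s, and by Mejzler, under a negligibility condition, for non-identically distributed ones; see \cite[Section 3.10]{galambos}. Weissman \cite{weissman} and Pancheva \cite{pancheva} described the corresponding self-similar extremal processes.

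Much less is known about $A_n$. In \cite{dr1} it is assumed that $-\ln F_i(x)\sim c_ir(x)$ uniformly in $i$, with two-sided bounds on the ratio, and that $b_n=c_1+\dots+c_n\to\infty$. Then $p_{in}\sim c_i/b_n$, and if $b_{n+1}/b_n\to1$, the only possible limits are the power laws $s^\rho$, $0\le\rho\le\infty$. Triangular arrays with asymptotically proportional tails are treated in \cite{dr2}, and finitely many Gaussian groups in \cite{zmm}. For arrays the limit is practically unrestricted, so the problem of classification concerns a single sequence.

This paper takes up that problem with no condition on the tails. Theorem \ref{th1} identifies the limit laws with the solutions of an equation for flows of maps. Theorem \ref{th2} finds all limits explicitly for \emph{regular} sequences, those for which the convergence persists when each player is allowed any fixed number of attempts. They correspond to time-homogeneous flows and form the counterpart of Mejzler's class.

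The theory of maxima suggests that convergence along all $n$ should by itself force such homogeneity. This is true if the limit has more mass at $1$ than in $(0,1)$ (Theorem \ref{th3}). Our central result, Theorem \ref{th4}, shows that it is false in general: the winner has limit laws that no regular sequence can produce. In Section \ref{rates} we show that, when $A_n/n$ converges and $\max_ip_{in}\to0$, the limiting structure of \cite{dr1} occurs exactly when the winner and the runner-up are asymptotically independent.

Let
\[
\nu_i(x)=-\ln F_i(x)\in[0,\infty],\qquad \Lambda_n=\nu_1+\dots+\nu_n,
\]
and for $y>0$ let $x_n(y)$ be a solution of $\Lambda_n(x)=y$. For $j\le n$ set
\[
\psi_{j,n}(y)=\Lambda_j(x_n(y)),\qquad \psi_{j,n}(0)=0 .
\]
All the $\nu_i$ are non-increasing. Hence $\psi_{j,n}$ does not depend on the choice of $x_n(y)$, belongs to the class
\[
\K=\{\psi:\ \psi(0)=0,\ \ 0\le\psi(y')-\psi(y)\le y'-y\ \text{ for }0\le y\le y'\},
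\]
and satisfies
\begin{equation}\label{comp}
\psi_{i,j}\circ\psi_{j,n}=\psi_{i,n},\qquad i\le j\le n .
\end{equation}
Throughout, $Y$ is a standard exponential r.v. We will see that $P(A_n\le j)=E\psi_{j,n}(Y)$.

As a \emph{basic example}, let $\Lambda_n(x)=\varphi(x-\ln n)$, where $\varphi$ is smooth, convex and strictly decreasing, $\varphi(\infty)=0$ and $\varphi'(-\infty)=-\infty$. Then $\psi_{j,n}(\varphi(x))=\varphi(x+\ln(n/j))$, and the limit law is
\begin{equation}\label{basicex}
G(s)=\int_{-\infty}^{\infty}\varphi(x-\ln s)\,de^{-\varphi(x)} .
\end{equation}
The choice $\varphi(x)=e^{-\rho x}$ gives proportional tails and $G(s)=s^\rho$.

\section{Main Results}

\subsection{A description of all limit laws}

A \emph{flow} is a family $\Psi_{r,t}\in\K$, $-\infty<r<t<\infty$, such that $\Psi_{r,q}\circ\Psi_{q,t}=\Psi_{r,t}$ for $r<q<t$.

\begin{Theorem}\label{th1}
A d.f.\ $G$ on $[0,1]$ is a limit law if and only if there is a flow such that
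\begin{equation}\label{floweq}
E\Psi_{r,t}(Y)=G(e^{r-t})\quad\text{for all } r<t .
\end{equation}
In this case there is a sequence with $P(A_n\le j)=G(j/n)$ for all $1\le j<n$.
\end{Theorem}

\subsection{Regular sequences and their limit laws}

A \emph{rate} is a non-decreasing function $h:(0,\infty)\to[0,\infty]$. Continuity is understood in the topology of $[0,\infty]$, and rates that differ only at their jumps are identified. For $u,y>0$ set
\begin{equation}\label{Phi}
\Phi_u(y)=\inf\Big\{z\in(0,y]:\ \int_z^y\frac{dv}{h(v)}\le u\Big\},\qquad \Phi_u(0)=0,
\end{equation}
where $1/0=\infty$ and $1/\infty=0$. Thus $\Phi_u(y)$ is the value at time $u$ of the solution of $z'=-h(z)$ that starts at $y$. The d.f.'s on $[0,1]$ given by
\begin{equation}\label{Gh}
G_h(s)=\int_0^\infty\Phi_{\ln(1/s)}(y)\,e^{-y}dy,\qquad 0<s<1,
\end{equation}
will be called \emph{regular laws}. They may have atoms at $0$ and $1$.

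Let $A_n^{[m]}$ be the winner when each player makes $m$ independent attempts and the best one counts, that is, when $F_i$ is replaced by $F_i^m$. Let $A_n^{(m)}$ be the player who takes the $m$-th place in the original game. For statements about places we use the condition
\begin{equation}\label{neg}
\max_{i\le n}p_{in}\to0 .
\end{equation}
It holds automatically if $A_n/n$ has a limit law without atoms.

\begin{Theorem}\label{th2}
\begin{description}
\item[(A)] For any sequence, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $m\ge1$, $A_n^{[m]}/n$ converges in distribution.
\item[(b)] There are non-decreasing functions $T_n$ such that $(A_n/n,\,T_n(M_n))$ converges in distribution, and the second component of the limit has a continuous d.f.
\item[(c)] There is a rate $h$ such that, for all $s\in(0,1)$ and all continuity points $y$ of $h$,
\begin{equation}\label{crit}
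\sum_{sn<i\le n}\nu_i(x_i(y))\to h(y)\ln\frac1s .
\end{equation}
\item[(d)] There is a rate $h$ such that $\psi_{\lfloor sn\rfloor,n}(y)\to\Phi_{\ln(1/s)}(y)$ for all $s\in(0,1)$ and $y>0$.
\end{enumerate}
Under (\ref{neg}) they are also equivalent to
\begin{enumerate}
\item[(e)] For every $m\ge1$, $A_n^{(m)}/n$ converges in distribution.
\end{enumerate}
\item[(B)] The rate in (c) and (d) is the same and is unique; we call the sequence \emph{regular with rate $h$}. For such a sequence $A_n/n\Rightarrow G_h$. More generally, for $s=e^{-u}\in(0,1)$,
\[
P(A_n^{[m]}\le sn)\to m^2\int_0^\infty\Phi_u(y)e^{-my}dy,
\]
and under (\ref{neg}),
\[
P(A_n^{(m)}\le sn)\to\int_0^\infty\frac{y^{m-1}e^{-y}}{(m-1)!}\,d\Phi_u(y).
\]
\item[(C)] Every rate is the rate of some regular sequence.
\end{description}
\end{Theorem}

\subsection{Convergence of the winner alone}

\begin{Theorem}\label{th3}
Suppose that the distribution of $A_n/n$ converges to a measure $\alpha$ with
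\[
\alpha(\{1\})>\alpha((0,1)).
\]
Then the sequence is regular, and $\alpha$ determines its rate.
\end{Theorem}

So a law of this kind is a limit law if and only if it has the form (\ref{Gh}), and then (\ref{crit}) describes its whole domain of attraction. Near the uniform law the situation is different.

\begin{Theorem}\label{th4}
For every $\delta>0$ there is an absolutely continuous limit law $G$, within total variation distance $\delta$ of the uniform law, that is neither a regular law nor a mixture of regular laws. It may be taken in the form
\[
G(s)=C_1s+\re\,(C_2s^{\lambda})+C_3s^{\kappa},
\]
with real $C_1,C_3,\kappa$ and complex $C_2,\lambda$.
\end{Theorem}

Every sequence attracted to this $G$ violates each of (a)--(e). In particular, the first place has a limit law while some lower place has none.

\section{Proofs}

\subsection{Basic formulas and two lemmas}

Let $\Pi_i$ be independent Poisson processes on $\{\nu_i<\infty\}$, the mean number of points of $\Pi_i$ above $x$ being $\nu_i(x)$. We may take $X_i$ to be the top point of $\Pi_i$. Apply $\Lambda_n$ to the points of $\Pi_1,\dots,\Pi_n$ that lie in $\{\Lambda_n<\infty\}$. This reverses their order and gives a unit-rate Poisson process on $(0,\infty)$, with first point $Y_n=\Lambda_n(M_n)$. The points coming from $\Pi_1,\dots,\Pi_j$ form a Poisson process with mean function $\psi_{j,n}$, independent of the other points. Hence
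\begin{equation}\label{basic}
P(A_n\le j,\ Y_n\le y)=\int_0^ye^{-v}d\psi_{j,n}(v),\qquad P(A_n\le j)=E\psi_{j,n}(Y).
\end{equation}
The second identity is the formula $p_{in}=E\nu_i(x_n(Y))$ of \cite{dr1}, summed over $i\le j$. Replacing $\nu_i$ by $m\nu_i$, we get
\begin{equation}\label{attempts}
P(A_n^{[m]}\le j)=m^2\int_0^\infty\psi_{j,n}(y)e^{-my}dy .
\end{equation}

Next, $p_{in}\ge e^{-y}\nu_i(x_n(y))$. So the probability that two points in $(0,y]$ come from the same $\Pi_i$ is at most $\sum_i\nu_i(x_n(y))^2\le ye^y\max_ip_{in}$. Under (\ref{neg}), the first $m$ points therefore belong to the $m$ best players with probability tending to one. Thus, uniformly in $j$,
\begin{align}
P(A_n^{(m)}\le j)&=\int_0^\infty\frac{y^{m-1}e^{-y}}{(m-1)!}\,d\psi_{j,n}(y)+o(1),\label{places}\\
P(A_n^{(1)}\le j,\ A_n^{(2)}\le j)&=\int_0^\infty e^{-y}\psi_{j,n}\,d\psi_{j,n}+o(1)=\tfrac12E\psi_{j,n}(Y)^2+o(1).\label{two}
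\end{align}

The class $\K$ is compact under locally uniform convergence. Composition and the integrals above are continuous on it, and $E|\psi(Y)-\tilde\psi(Y)|$ is a metric for this convergence. If $\psi\le\tilde\psi$, their distance is simply $E\tilde\psi(Y)-E\psi(Y)$. By (\ref{comp}), $\psi_{j,n}$ increases in $j$ and decreases in $n$; likewise, a flow increases in $r$ and decreases in $t$. So whenever the limiting expectations are continuous, convergence extends from a dense set of indices to all indices. We refer to this as \emph{squeezing}.

\begin{Lemma}\label{convex}
If $G$ is a limit law, then $k(u)=G(e^{-u})$ is convex on $(0,\infty)$. In particular, $G$ is continuous on $(0,1)$.
\end{Lemma}

{\bf Proof.} The probability $P(j<A_n\le l)$ is non-increasing in $n\ge l$. Take $j=\lfloor ne^{-u-v}\rfloor$, $l=\lfloor ne^{-u}\rfloor$, and compare the games with $n$ and $\lfloor ne^v\rfloor$ players. This gives
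\[
k(u)-k(u+v)\ge k(u+v)-k(u+2v)
\]
at continuity points, and then for all $u,v>0$ by one-sided continuity. A monotone midpoint convex function is convex. \done

\begin{Lemma}\label{real}
For any $\chi_2,\chi_3,\dots\in\K$ there is a sequence with $\psi_{n-1,n}=\chi_n$ for all $n\ge2$.
\end{Lemma}

{\bf Proof.} Let $S_n$ consist of the points $(y_1,\dots,y_n)\in[0,\infty]^n$ such that, for each $2\le i\le n$,
\[
\text{either}\quad y_i<\infty,\ \ y_{i-1}=\chi_i(y_i),\qquad\text{or}\quad y_i=\infty,\ \ y_{i-1}\ge\chi_i(\infty).
\]
By induction, $S_n$ is an arc from $(0,\dots,0)$ to $(\infty,\dots,\infty)$ along which no coordinate decreases. Indeed, its part $\{y_n<\infty\}$ is parametrized by $y_n$. Its part $\{y_n=\infty\}$ is a copy of a final piece of $S_{n-1}$ and begins where the first part ends.

The inverse limit $S\subset[0,\infty]^{\mathbb N}$ of these arcs is compact, connected and linearly ordered coordinatewise. So $x=\sum_i2^{-i}e^{-y_i}$ is an order-reversing homeomorphism of $S$ onto $[0,1]$. Write its inverse as $y_i=\Lambda_i(x)$, and set $\Lambda_i=\infty$ for $x<0$ and $\Lambda_i=0$ for $x>1$.

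Put $\nu_1=\Lambda_1$, and $\nu_n=\Lambda_n-\chi_n(\Lambda_n)$ on the half-line where $\Lambda_n<\infty$. Extend $\nu_n$ to the left as a continuous non-increasing $[0,\infty]$-valued function with $\nu_n(-\infty)=\infty$. Then $\Lambda_{n-1}+\nu_n=\Lambda_n$ on the half-line, hence at its endpoint, and hence everywhere. The d.f.'s $F_n=e^{-\nu_n}$ are as required. \done

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

Let $A_n/n\Rightarrow G$. Every subsequence has a further subsequence along which $\psi_{\lfloor ne^r\rfloor,\lfloor ne^t\rfloor}$ converges for all rational $r<t$. By (\ref{basic}) and Lemma \ref{convex},
\[
E\psi_{\lfloor ne^r\rfloor,\lfloor ne^t\rfloor}(Y)\to G(e^{r-t})
\]
for all real $r<t$, and this limit is continuous. By squeezing, the functions converge for all $r<t$. By (\ref{comp}) their limits form a flow, and it satisfies (\ref{floweq}).

Conversely, given such a flow, apply Lemma \ref{real} with $\chi_n=\Psi_{\ln(n-1),\ln n}$. Then $\psi_{j,n}=\Psi_{\ln j,\ln n}$, and so $P(A_n\le j)=G(j/n)$. \done

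\subsection{Proof of Theorem \ref{th2}}

We first record the properties of $\Phi$. Let $b=\sup\{y:h(y)<\infty\}$, with $\sup\emptyset=0$, and set $h(0-)=0$. For $y<b$, the function $z(u)=\Phi_u(y)$ inverts the integral in (\ref{Phi}) until it reaches a point where $h(z-)=0$, and is constant afterwards. So it is a Lipschitz solution of
\begin{equation}\label{ode}
z(0)=y,\qquad h(z(u)-)\le-z'(u)\le h(z(u)+)\quad\text{a.e.}
\end{equation}
Since $h$ is monotone, solutions are convex, and the distance between two solutions does not increase. In particular, the solution of (\ref{ode}) is unique. For $y\ge b$ we have $\Phi_u(y)=\lim_{y'\uparrow b}\Phi_u(y')$, or $0$ if $b=0$. It follows that $\Phi_u\in\K$, that $\Phi_u\circ\Phi_v=\Phi_{u+v}$, and that $\Phi_u(y)$ is convex in $u>0$. Also, by (\ref{Phi}),
\begin{equation}\label{gen}
\lim_{u\downarrow0}\frac{y-\Phi_u(y)}{u}=h(y-),
\end{equation}
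so $\Phi$ determines $h$. Lemma \ref{real} with $\chi_n=\Phi_{\ln(n/(n-1))}$ now proves (C).

Consider the property
\begin{equation}\label{star}
\psi_{\lfloor sn\rfloor,n}\ \text{converges in $\K$ for every } s\in(0,1).
\end{equation}
Clearly, (d) implies (\ref{star}). By (\ref{basic})--(\ref{places}), property (\ref{star}) implies (a), (b) with $T_n=e^{-\Lambda_n}$, and, under (\ref{neg}), also (e). The same formulas give the limits in (B). Three steps remain.

\medskip\emph{Step 1: each of (a), (b), and (e) together with (\ref{neg}), implies (\ref{star}).}
It suffices to show that $\psi_{\lfloor sn\rfloor,n}$ has only one limit point $\psi$.

Under (a), Lemma \ref{convex}, applied to the d.f.'s $F_i^m$, and (\ref{attempts}) determine $\int\psi(y)e^{-my}dy$ for all $m\ge1$. By the Weierstrass theorem these numbers determine $\psi$.

Under (b), let $H$ be the limiting d.f.\ of $T_n(M_n)$. The r.v.'s $H(T_n(M_n))$ and $e^{-Y_n}$ are non-decreasing functions of $M_n$. So the events $\{H(T_n(M_n))\le v\}$ and $\{e^{-Y_n}\le v\}$ are nested, and both probabilities tend to $v$. Hence $(A_n/n,Y_n)$ converges in distribution. By (\ref{basic}) and Lemma \ref{convex}, its limit determines $\psi$.

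Under (e) and (\ref{neg}), for $s$ outside a countable set, (\ref{places}) determines all moments of the measure $e^{-y}d\psi(y)$. This measure is dominated by $e^{-y}dy$, so its moments determine it. The remaining $s$ are covered by squeezing.

\medskip\emph{Step 2: (\ref{star}) implies (c).}
Put $d_i(y)=y-\psi_{i-1,i}(y)=\nu_i(x_i(y))$ and $D_{j,l}=\sum_{j<i\le l}d_i$. These functions are non-decreasing, and by (\ref{comp}),
$y-\psi_{j,l}(y)=\sum_{j<i\le l}d_i(\psi_{i,l}(y))$. Hence
\begin{equation}\label{sand}
D_{j,l}(\psi_{j,l}(y))\le y-\psi_{j,l}(y)\le D_{j,l}(y).
\end{equation}
Let $\chi_N$ be the limit in (\ref{star}) for $s=e^{-1/N}$, and let $h_N(y)=N(y-\chi_N(y))$. By Helly's theorem, along a subsequence $h_N$ converges to a rate $h$ at its continuity points.

Cut the players into blocks $(n_{l+1},n_l]$, where $n_0=n$ and $n_{l+1}=\lfloor n_le^{-1/N}\rfloor$. For fixed $l$ and $n\to\infty$, (\ref{sand}) gives
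\[
\liminf D_{n_{l+1},n_l}(y)\ge\frac{h_N(y)}N,\qquad
\limsup D_{n_{l+1},n_l}(y)\le\frac{h_N(y')}N\quad\text{if }\chi_N(y')>y .
\]
If $y'>y$ is a continuity point with $h(y')<\infty$, then $\chi_N(y')>y$ for large $N$ in the subsequence. For large $n$, the interval $(ne^{-u},n]$ contains at least $uN-1$ blocks and is covered by at most $uN+1$ blocks. Letting $n\to\infty$, then $N\to\infty$, and then $y'\downarrow y$, we obtain (\ref{crit}). If $h(y)=\infty$, only the lower bound is needed.

\medskip\emph{Step 3: (c) implies (d) with the same $h$.}
Fix $y$, and let $z$ be a pointwise limit of a subsequence of the monotone functions $z_n(u)=\psi_{\lfloor ne^{-u}\rfloor,n}(y)$, $u\ge0$. For $u<v$ put $j=\lfloor ne^{-v}\rfloor$ and $l=\lfloor ne^{-u}\rfloor$. Then $z_n(v)=\psi_{j,l}(z_n(u))$, and by (\ref{crit}), $D_{j,l}\to(v-u)h$ at continuity points. So (\ref{sand}) yields
\begin{equation}\label{incr}
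(v-u)\,h(z(v)-)\le z(u)-z(v)\le(v-u)\,h(z(u)+).
\end{equation}
If $y<b$, then $z$ is Lipschitz and solves (\ref{ode}), whence $z(u)=\Phi_u(y)$. This proves (d) for $y<b$, and for $y=b$ because all the maps are in $\K$.

If $y>b$, the left inequality in (\ref{incr}) gives $z(\delta)\le b$ for all $\delta>0$. By (\ref{comp}) and the case $y=b$,
\[
\Phi_u(b)\le z(u)\le\Phi_{u-2\delta}(b),\qquad 0<2\delta<u.
\]
Letting $\delta\to0$, we get $z(u)=\Phi_u(b)=\Phi_u(y)$. \done

\subsection{Proof of Theorem \ref{th3}}

We show that (\ref{floweq}) has only one solution. By Section \ref{pf1} this gives (\ref{star}), hence regularity, and by (\ref{gen}) it gives the uniqueness of the rate.

Let $G$ be the d.f.\ of $\alpha$ and $k(u)=G(e^{-u})$. Define $0\le c\le b<\infty$ by $k(0+)=1-e^{-b}$ and $k(\infty)=1-e^{-c}$, and put $a=e^{-b}$. The assumption reads $a>e^{-c}-a$.

Let $\Psi$ solve (\ref{floweq}). By squeezing, $\Psi_{r,t}$ is continuous in $(r,t)$ for $r<t$. Passing to the limit in the flow identity, we see that the monotone limits $\Psi_{t-,t}$ and $\Psi_{t,t+}$ are idempotent. The limits $\Psi_{-\infty,t}$ and $\Psi_{t,\infty}$ are monotone in $t$ and have constant expectation. So they do not depend on $t$, both equal $\inf_{r<t}\Psi_{r,t}$, and they are idempotent too. An idempotent element of $\K$ has the form $\min(y,d)$, $0\le d\le\infty$, and $E\min(Y,d)=1-e^{-d}$. Therefore
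\[
\Psi_{t-,t}(y)=\Psi_{t,t+}(y)=\min(y,b),\qquad \Psi_{-\infty,t}(y)=\Psi_{t,\infty}(y)=\min(y,c).
\]
In particular, each $\Psi_{r,t}$ is the identity on $[0,c]$ and is constant on $[b,\infty)$.

Set $L(t,x)=\Psi_{t,x}(b)$ for $t<x$, and $L(x,x)=b$. As a function of $x\in[t,\infty)$, it decreases continuously from $b$ to $c$. As a function of $t\in(-\infty,x]$, it increases continuously from $c$ to $b$. Since
\begin{equation}\label{Lflow}
L(r,x)=\Psi_{r,t}(L(t,x)),\qquad r<t\le x,
\end{equation}
the function $L$ determines the flow. Substituting $y=L(t,x)$ in $k(t-r)=\int e^{-y}d\Psi_{r,t}(y)$, we get
\[
k(t-r)=1-e^{-c}-\int_t^\infty e^{-L(t,x)}\,d_xL(r,x).
\]

Let $B\subset(-\infty,t]$ be a finite union of intervals and $B'=(-\infty,t]\setminus B$. For $x\ge t$, let $L_B(x)$ be the total increment of $L(\cdot,x)$ over $B$. By (\ref{Lflow}) and the definition of $\K$, the function $L_B$ decreases continuously to $0$. Moreover, $L(t,x)=c+L_B(x)+L_{B'}(x)$, and the quantity
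\[
J=-\int_t^\infty e^{-L(t,x)}\,dL_B(x)
\]
depends only on $k$, $t$ and $B$.

Now let $L^0$ and $L^1$ come from two solutions. Put $\eta_B=L^1_B-L^0_B$ and $D=\sup_{t,B}|\eta_B(t)|\le b$. Let $J(p)$ be the above integral for $L=(1-p)L^0+pL^1$, $0\le p\le 1$. Differentiating in $p$ and integrating by parts, we obtain
\[
J'(p)=a\,\eta_B(t)+\int_t^\infty e^{-L(t,x)}\big(\eta_{B'}\,dL_B-\eta_B\,dL_{B'}\big).
\]
The last integral is at most $D\int_t^\infty e^{-L(t,x)}|d_xL(t,x)|=D(e^{-c}-a)$ in absolute value. Since $J(0)=J(1)$, the derivative vanishes for some $p$. Taking the supremum over $t$ and $B$ gives $aD\le(e^{-c}-a)D$. Hence $D=0$ and $L^0=L^1$. \done

\subsection{Proof of Theorem \ref{th4}}

We perturb the flow of identically distributed r.v.'s by a wave of amplitude $\varepsilon$ and frequency $1/\varepsilon$ in time. The profile of the wave is taken from a zero of the incomplete gamma function, so that its first-order effect on the winner cancels. A part of the second-order effect depends only on $t-r$, and we remove the rest by the implicit function theorem. The oscillation that survives is too large for a regular law.

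\medskip\emph{Step 1: a zero.}
For $b>0$ and $\re z>0$ put
\[
a=e^{-b},\qquad F_0(\xi)=\exp(-be^{-\xi}),\qquad I(z)=\int_0^\infty F_0(\xi)e^{-z\xi}d\xi .
\]
Then $I(z)=b^{-z}(\Gamma(z)-\Gamma(z,b))$, where $\Gamma(z,b)=\int_b^\infty y^{z-1}e^{-y}dy$. The zeros of this function have long been studied; see \cite{kolbig}. We prove the facts that we need.

\begin{Lemma}\label{zero}
There are arbitrarily large $b$ for which $I$ has a simple zero $z_0$ such that, with $\sigma=\re z_0$,
\[
2<\sigma<6,\qquad |z_0|\le0.7\,b,\qquad |I(2z_0)|\le2a/b .
\]
\end{Lemma}

{\bf Proof.} Let $b\to\infty$, with $\re z$ bounded and $|\operatorname{Im}z|\le b$. By dominated convergence, uniformly in such $z$,
\[
\Gamma(z,b)=b^{z-1}e^{-b}\int_0^\infty(1+v/b)^{z-1}e^{-v}dv\sim\frac{b^{z-1}e^{-b}}{1-z/b}.
\]
By Stirling's formula, $\ln|\Gamma(x+\ii\omega)|=-\pi\omega/2+O(\ln\omega)$ for bounded $x$ and $\omega\to\infty$. Since $0.6<2/\pi<0.65$, for large $b$ there is $\omega\in(0.6b,\,0.65b)$ with $|\Gamma(4+\ii\omega)|=|\Gamma(4+\ii\omega,b)|$, and necessarily $\omega/b\to2/\pi$.

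Also, $\Gamma(z+\zeta)/\Gamma(z)\sim z^\zeta$ for $z=4+\ii\omega$. So along a sequence $b\to\infty$, locally uniformly in $\zeta$,
\[
\frac{\Gamma(4+\ii\omega+\zeta)}{\Gamma(4+\ii\omega+\zeta,\,b)}\to\exp\{\ii\phi+\zeta\ln(2\ii/\pi)\}
\]
for some $\phi\in[-\pi,\pi]$. The limit takes the value $1$, with non-zero derivative, at $\zeta=-\ii\phi/\ln(2\ii/\pi)$. This point has modulus less than $2$. Hurwitz's theorem gives a simple zero $z_0$ with the first two properties.

Finally, $|\Gamma(2z_0)|=e^{-2b+o(b)}$ and $|\Gamma(2z_0,b)|\le\Gamma(2\sigma,b)\sim b^{2\sigma-1}a$, which gives the third. \done

Put $q=z_0I(2\sigma)/2$. For large $b$ we have $I(2\sigma)\ge b^{-2\sigma}$, so $|q|\ge b^{-12}$. We fix such a $b$ from Lemma \ref{zero}, with $b>10$, $a<\delta$ and
\begin{equation}\label{bigb}
\tfrac12e^{-12}b^{-12}>(b+10)e^{-b/2}.
\end{equation}
From now on only $\varepsilon$ tends to zero.

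\medskip\emph{Step 2: two equations.}
The unknowns are a number $\zeta\in\mathbb C$ and two $2\pi$-periodic $C^1$ functions: a real function $\beta$, and a complex function $R$ with zero mean. We use the $C^1$ norm for both. Put $z=z_0+\varepsilon\zeta$, $\lambda=z+\ii/\varepsilon$,
\[
w(x)=\varepsilon e^{\ii x/\varepsilon}\big(1+\varepsilon R(x/\varepsilon)\big),\qquad g(x)=b+\varepsilon\beta(x/\varepsilon)-\re w(x),
\]
and for $t\le x$,
\[
L(t,x)=g(x)e^{t-x}+\re\big(w(x)e^{\lambda(t-x)}\big),\qquad W=e^{-L}(1-\varepsilon^2\partial_tL).
\]
Note that $L(x,x)=b+\varepsilon\beta(x/\varepsilon)$ and
\begin{equation}\label{Lx}
-\partial_xL(t,x)=(g-g')(x)\,e^{t-x}+\re\big((\lambda w-w')(x)\,e^{\lambda(t-x)}\big).
\end{equation}
We claim that for small $\varepsilon$ the unknowns can be chosen so that, for all $t$,
\begin{align}
-\int_t^\infty W(t,x)\,\partial_xL(t,x)\,dx&=1-a,\label{E1}\\
\int_t^\infty W(t,x)\,(\lambda w-w')(x)\,e^{\lambda(t-x)}dx&=-\varepsilon^2q.\label{E2}
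\end{align}

Introduce the variables $\theta=t/\varepsilon$, $\xi=x-t$ and $\tau=x/\varepsilon=\theta+\xi/\varepsilon$. Direct calculation gives
\begin{gather*}
\lambda w-w'=\varepsilon e^{\ii\tau}Z(\tau),\qquad Z=z+\varepsilon zR-R',\\
L=be^{-\xi}+\varepsilon\ell,\qquad
\ell(\theta,\xi,\tau)=\beta(\tau)e^{-\xi}+\re\big[(1+\varepsilon R(\tau))(e^{\ii\theta-z\xi}-e^{\ii\tau-\xi})\big],\\
\partial_tL=be^{-\xi}+\ell_\theta-\varepsilon\ell_\xi,\qquad -\partial_xL=be^{-\xi}-\ell_\tau-\varepsilon\ell_\xi .
\end{gather*}

Let $\mathcal H$ be the space of functions $H(\theta,\xi,\tau)$, $\xi\ge0$, that are $2\pi$-periodic in $\theta$ and $\tau$, have continuous $H,H_\theta,H_\xi,H_{\theta\xi}$, and have a finite norm
\[
\|H\|=\sup\,e^{\xi}\big(|H|+|H_\theta|+|H_\xi|+|H_{\theta\xi}|\big).
\]
It is a Banach algebra. No derivative in $\tau$ is required, and $\re z>1$. Hence $\ell$, $\partial_tL$ and $\partial_xL$ are smooth $\mathcal H$-valued functions of $(\varepsilon,\zeta,\beta,R)$, including at $\varepsilon=0$. The same holds for
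\[
\frac{W-F_0}{\varepsilon}=F_0\Big(\frac{e^{-\varepsilon\ell}-1}{\varepsilon}-\varepsilon e^{-\varepsilon\ell}\partial_tL\Big),
\]
which equals $-F_0\ell$ at $\varepsilon=0$.

Write $\langle\cdot\rangle$ for the mean over $\tau$, and define
\[
T_\varepsilon H(\theta)=\int_0^\infty H(\theta,\xi,\theta+\xi/\varepsilon)\,d\xi,\qquad T_0H(\theta)=\int_0^\infty\langle H\rangle\,d\xi .
\]
The function $Q=\int_0^\tau(H-\langle H\rangle)\,d\tau'$ is periodic in $\tau$, and integration by parts gives
\[
T_\varepsilon H(\theta)-T_0H(\theta)=-\varepsilon Q(\theta,0,\theta)-\varepsilon\int_0^\infty Q_\xi(\theta,\xi,\theta+\xi/\varepsilon)\,d\xi .
\]
The right-hand side can be differentiated in $\theta$. So, with an absolute constant $C$,
\begin{equation}\label{aver}
\|T_\varepsilon H-T_0H\|_{C^1}\le C\varepsilon\|H\| .
\end{equation}

Since $-\int_t^\infty e^{-L}\partial_xL\,dx=1-ae^{-\varepsilon\beta(\theta)}$, equation (\ref{E1}) is equivalent to
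\begin{equation}\label{E1a}
a\,\frac{1-e^{-\varepsilon\beta(\theta)}}{\varepsilon}+\varepsilon\,T_\varepsilon\big[e^{-L}\,\partial_tL\,\partial_xL\big]=0 .
\end{equation}
The left-hand side of (\ref{E2}) equals $\varepsilon e^{\ii\theta}\,T_\varepsilon[WZe^{-z\xi}]$. Along the line $\tau=\theta+\xi/\varepsilon$ we have $(Z-z)e^{-z\xi}=-\varepsilon\frac{d}{d\xi}\big(R(\tau)e^{-z\xi}\big)$. Therefore
\[
T_\varepsilon[F_0Ze^{-z\xi}]=zI(z)+\varepsilon aR(\theta)+\varepsilon T_\varepsilon[F_0'R(\tau)e^{-z\xi}],
\]
and (\ref{E2}) is equivalent to
\begin{equation}\label{E2a}
\frac{zI(z)}{\varepsilon}+aR(\theta)+T_\varepsilon\Big[\Big(F_0'R(\tau)+\frac{W-F_0}{\varepsilon}\,Z\Big)e^{-z\xi}\Big]+qe^{-\ii\theta}=0 .
\end{equation}
The first term is smooth at $\varepsilon=0$ because $I(z_0)=0$.

Regard the left-hand sides of (\ref{E1a}) and (\ref{E2a}) as a map $\mathcal E_\varepsilon$ from the triples $(\zeta,\beta,R)$ to the pairs formed by a real and a complex periodic $C^1$ function. By (\ref{aver}), $\mathcal E_\varepsilon$ and its derivative converge, uniformly on bounded sets, to a map $\mathcal E_0$ and its derivative. At $\varepsilon=0$ the term with $T_0$ in (\ref{E2a}) is
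\[
-\frac{z_0}2\big(I(2z_0)e^{\ii\theta}+I(2\sigma)e^{-\ii\theta}\big)-I(z_0+1)\big\langle(\beta-\cos)(z_0-R')\big\rangle .
\]
By the choice of $q$, the terms with $e^{-\ii\theta}$ cancel. So the components of $\mathcal E_0$ are $a\beta(\theta)$ and
\[
z_0I'(z_0)\zeta+aR(\theta)-\frac{z_0}2I(2z_0)e^{\ii\theta}-I(z_0+1)\big\langle(\beta-\cos)(z_0-R')\big\rangle .
\]
Both vanish for
\[
\beta=0,\qquad R(\theta)=R_0(\theta):=\frac{z_0I(2z_0)}{2a}\,e^{\ii\theta},
\]
and a suitable $\zeta=\zeta_0$.

The derivative $\mathcal D$ of $\mathcal E_0$ at this point is invertible. Indeed, in the linearized system the first equation determines $\beta$, the zero-mean part of the second determines $R$, and its mean determines $\zeta$, since $I'(z_0)\ne0$. Hence, on any sufficiently small closed ball around $(\zeta_0,0,R_0)$, the map $\mathrm{id}-\mathcal D^{-1}\mathcal E_\varepsilon$ is a contraction of the ball into itself for all small $\varepsilon$. Its fixed point solves (\ref{E1}) and (\ref{E2}), and tends to $(\zeta_0,0,R_0)$ as $\varepsilon\to0$.

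\medskip\emph{Step 3: the limit law.}
By Lemma \ref{zero}, $|R_0'|\le0.7$. For our solution, uniformly in $x$,
\[
g-g'\ge b-1-o(1),\qquad |\lambda(\lambda w-w')|\le|z_0|+0.7+o(1).
\]
So, by (\ref{Lx}), for small $\varepsilon$,
\[
-\partial_t\partial_xL\ge e^{-\xi}\big(0.3\,b-1.7-o(1)\big)>0 .
\]
Also, $\partial_tL$ is bounded uniformly in $\varepsilon$ and tends to $0$ as $x\to\infty$. Hence $0<\partial_tL<\varepsilon^{-2}$. Define
\[
\Lambda(t,x)=\begin{cases}L(t,x),&t\le x,\\ L(x,x)+\varepsilon^{-2}(t-x),&t>x.\end{cases}
\]
Then $\Lambda(-\infty,x)=0$, and $\partial_t\Lambda$ is positive and non-increasing in $x$. For each $t$, $\Lambda(t,\cdot)$ decreases continuously from $\infty$ to $0$. Thus $\Psi_{r,t}(\Lambda(t,x))=\Lambda(r,x)$ defines a flow. For this flow,
\[
K(r,t):=E\Psi_{r,t}(Y)=-\int_{-\infty}^{\infty}e^{-\Lambda(t,x)}\,\partial_x\Lambda(r,x)\,dx,\qquad K(r,r+)=1 .
\]
Apply $1+\varepsilon^2\partial_t$. The region $x<t$ contributes nothing, and (\ref{Lx})--(\ref{E2}) give
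\begin{align*}
K+\varepsilon^2\partial_tK&=-\int_t^\infty W(t,x)\,\partial_xL(r,x)\,dx\\
&=(1-a+\varepsilon^2\re q)\,e^{r-t}-\varepsilon^2\re\big(qe^{\lambda(r-t)}\big).
\end{align*}
Solving this linear equation, we find $K(r,t)=k(t-r)$, where
\begin{equation}\label{kex}
k(u)=C_1e^{-u}+\re\,(C_2e^{-\lambda u})+C_3e^{-u/\varepsilon^2},
\end{equation}
\[
C_1=\frac{1-a+\varepsilon^2\re q}{1-\varepsilon^2},\qquad C_2=-\frac{\varepsilon^2q}{1-\varepsilon^2\lambda},\qquad C_3=1-C_1-\re C_2 .
\]
The function $k$ is non-increasing because $\Psi$ is a flow. So $G(s)=k(\ln(1/s))$ is an absolutely continuous d.f.\ of the stated form, and by Theorem \ref{th1} it is a limit law. Its total variation distance from the uniform law is at most $\frac12(|1-C_1|+|C_2\lambda|+|C_3|)$, which tends to $a<\delta$.

\medskip\emph{Step 4: $G$ is not a mixture of regular laws.}
For $\eta>0$ let $\Delta f(u)=f(u+\eta)-f(u)$, and consider the seminorm
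\[
\|f\|_\eta=\eta^{-2}\int_1^2|\Delta^3f(u)|\,du .
\]
We claim that for every rate $h$ the function $k_h(u)=E\Phi_u(Y)$ satisfies
\begin{equation}\label{test}
\|k_h\|_\eta\le(b+2)e^{-b/2}+\frac{2b\eta}{a}+4e^{b/2}\big(1-k_h(a)\big).
\end{equation}
Here $a$ and $b$ are still the constants fixed in Step 1.

If $f:(0,\infty)\to[0,y]$ is convex and non-increasing, then $\Delta^2f\ge0$ and
\begin{equation}\label{cvx}
\int_1^\infty\Delta^2f(u)\,du\le\eta^2|f'(1+)|\le\eta^2y .
\end{equation}
Hence $\|f\|_\eta\le2y$. This applies to $f(u)=\Phi_u(y)$, so $\|k_h\|_\eta\le2$.

Suppose first that $h(b/2)>1/a$. Then $\Phi_a(y)\le\max(b/2,\,y-1)$ for $y>b/2$, and
\[
1-k_h(a)=E\big(Y-\Phi_a(Y)\big)\ge E\min\big((Y-b/2)_+,1\big)\ge\tfrac12e^{-b/2}.
\]
So the last term in (\ref{test}) is at least $2$, and (\ref{test}) holds.

Suppose now that $h(b/2)\le1/a$. The event $\{Y>b/2\}$ contributes at most $2E(Y;\,Y>b/2)=(b+2)e^{-b/2}$ to $\|k_h\|_\eta$. Let $\varphi(x)=\Phi_x(b/2)$. Since $\Phi_u(y)=y$ for $y\le\varphi(\infty)$, the semigroup property gives
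\[
E\big(\Phi_u(Y);\,Y\le b/2\big)=\text{const}+\int_0^\infty\varphi(x+u)p(x)\,dx,\qquad p=|\varphi'|e^{-\varphi}.
\]
Set $p=0$ for $x<0$. Both factors of $p$ are monotone on $(0,\infty)$, and $|\varphi'|\le1/a$. So the total variation of $p$ is at most $3/a$. The third difference of the last integral equals
\[
\int_0^\infty\Delta^2\varphi(x+u)\,\big(p(x-\eta)-p(x)\big)\,dx .
\]
By (\ref{cvx}), it contributes at most $(b/2)\cdot3\eta/a$ to $\|k_h\|_\eta$. This proves (\ref{test}). The left-hand side of (\ref{test}) is convex in $k_h$ and the right-hand side is affine, so it also holds for mixtures.

Now take $k$ from (\ref{kex}) and $\eta=\pi\varepsilon$. Then $e^{-\lambda\eta}\to-1$, and uniformly on $[1,2]$,
\[
\Delta^3k(u)=8\varepsilon^2\re\big(qe^{-z_0u-\ii u/\varepsilon}\big)+o(\varepsilon^2).
\]
The mean of $|\cos|$ is $2/\pi$, so
\[
\|k\|_\eta\to\frac{16}{\pi^3}\,|q|\int_1^2e^{-\sigma u}du\ge\tfrac12e^{-12}b^{-12}.
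\]
On the other hand, $1-k(a)\to1-(1-a)e^{-a}\le2a$. Thus the right-hand side of (\ref{test}), evaluated at $k$, has a limit not exceeding $(b+10)e^{-b/2}$. By (\ref{bigb}), $k$ violates (\ref{test}) for small $\varepsilon$. \done

\section{On rates and power laws}\label{rates}

We illustrate formula (\ref{Gh}), and then locate the scheme of \cite{dr1} within the regular class.

\medskip\textbf{EXAMPLES.}
\begin{enumerate}
\item If $\nu_i=c_ir$, then $\psi_{j,n}(y)=yb_j/b_n$. If $b_n$ varies regularly with index $\rho$, the rate is $h(y)=\rho y$, and $G_h(s)=s^\rho$.

\item In the basic example, $h=-\varphi'\circ\varphi^{-1}$. Take $\varphi(x)=\sum_{j\le d}a_je^{-\rho_jx}$, where $\rho_j>0$ and $(a_j)$ is a probability vector. By (\ref{basicex}),
\[
G_h(s)=\sum_{j\le d}w_js^{\rho_j},\qquad w_j=a_j\int e^{-\rho_jx}\,de^{-\varphi(x)}.
\]
The map $(a_j)\mapsto(w_j)$ is continuous and sends each face of the simplex into itself. By a standard corollary of Brouwer's theorem it is onto. So every finite mixture of the laws $s^\rho$, $0<\rho<\infty$, is regular.

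\item For $h(y)=2\sqrt y$ we get $G_h(e^{-u})=E(\sqrt Y-u)_+^2\le e^{-u^2}$. This d.f.\ is positive on $(0,1)$ but decays at $0$ faster than any power.

\item Let $h=1$ on $(0,b)$ and $h=\infty$ on $[b,\infty)$. Then $G_h(s)=(s-e^{-b})_+$ for $s<1$, with an atom $e^{-b}$ at $1$. Theorem \ref{th3} applies if $b<\ln2$.

\item Let $X_i$ be uniform on $(i,i+1)$ with probability $1/i$, and uniform on $(0,1)$ otherwise. Then $p_{in}=1/n$, as for identically distributed r.v.'s, but the rate is $h\equiv1$. So $G_h$ need not determine $h$, and a power law does not indicate proportional tails. $\square$
\end{enumerate}

It is classical that exactly proportional tails are characterized by the independence of $A_n$ and $M_n$; see, for instance, \cite{kp}. The following asymptotic characterization uses only the numbers of the first two players.

\begin{Theorem}\label{th5}
Suppose that (\ref{neg}) holds and $A_n/n\Rightarrow G$. Let
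\[
\gamma_n(s)=P(A_n^{(1)}\le sn,\ A_n^{(2)}\le sn)-P(A_n^{(1)}\le sn)\,P(A_n^{(2)}\le sn).
\]
\begin{description}
\item[(A)] For every $s\in(0,1)$, $\liminf\gamma_n(s)\ge0$.
\item[(B)] We have $\gamma_n(s)\to0$ for all $s\in(0,1)$ if and only if the sequence is regular with rate $h(y)=\rho y$ for some $0\le\rho\le\infty$. In this case $G(s)=s^\rho$ on $(0,1)$, and $A_n^{(1)}/n$ and $A_n^{(2)}/n$ are asymptotically independent.
\end{description}
\end{Theorem}

{\bf Proof.} Let $\psi=\psi_{\lfloor sn\rfloor,n}$ and $\mu=\int ye^{-y}d\psi(y)=E(Y-1)\psi(Y)$. By (\ref{places}), (\ref{two}) and $EY^2=2$,
\[
\gamma_n(s)=\tfrac12E\psi(Y)^2-\mu E\psi(Y)+o(1)=\tfrac12E\big(\psi(Y)-\mu Y\big)^2+o(1).
\]
This proves (A). It also shows that $\gamma_n(s)\to0$ if and only if every limit point of $\psi_{\lfloor sn\rfloor,n}$ is linear. By (\ref{basic}), this means that $\psi_{\lfloor sn\rfloor,n}(y)\to G(s)y$.

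If this holds for all $s$, then (\ref{star}) holds and $\Phi_u(y)=G(e^{-u})y$. By (\ref{gen}), $h(y)=\rho y$. Conversely, this rate gives $\Phi_u(y)=e^{-\rho u}y$. In that case the Poisson representation used for (\ref{two}) yields, for $s,s'\in(0,1)$,
\[
P(A_n^{(1)}\le sn,\ A_n^{(2)}\le s'n)=\int_0^\infty e^{-y}\psi_{\lfloor sn\rfloor,n}\,d\psi_{\lfloor s'n\rfloor,n}+o(1)\to(ss')^\rho .
\]
\done

\section{Conclusive Remarks}

\begin{enumerate}
\item A pointwise form of (\ref{crit}) gives a local limit theorem. Suppose that $n\nu_n(x_n(y))\to h(y)$ for all $y>0$, where $h$ is finite and continuous with $h(0+)=0$, and that $n\nu_n(x_n(y))\le Ce^{y/2}$. If $i/n\to s=e^{-u}\in(0,1)$, then by dominated convergence
\[
ip_{in}=E\big[i\,d_i(\psi_{i,n}(Y))\big]\to Eh(\Phi_u(Y))=sG_h'(s).
\]
Hence $np_{in}\to G_h'(s)$.

\item In \cite{dr1} it was suggested that discontinuous d.f.'s be handled by breaking ties by lot. This produces no new limit laws. At each of the countably many atoms of the $F_i$, insert an interval into the line, with summable lengths, and spread the atom uniformly over it. The new r.v.'s are continuous, and their ranking has the same distribution as the original ranking with lots.

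\item Theorem \ref{th1} is an implicit description. We have an explicit one only for regular sequences and for the laws in Theorem \ref{th3}. Theorem \ref{th4} shows that formula (\ref{Gh}), even with a random $h$, does not cover the whole class. We do not know whether the whole class has an explicit parametrization, how far the inequality in Theorem \ref{th3} can be weakened, or whether finitely many values of $m$ suffice in conditions (a) and (e).
\end{enumerate}

\end{document}
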